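\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Hode}{\mathcal{H}_{\mathrm{ode}}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

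\title{Deep Learning via Dynamical Systems:\\
Sharp Thresholds for Approximation in Sobolev Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Lin and Shen proved that continuous-time residual networks with state space $\R^n$, $n\ge2$, are universal approximators in $L^p$. We determine how far this conclusion extends along the Sobolev scale. With an affine terminal map onto $\R^m$, every target can be approximated in $W^{s,p}$ when
\[
sp<\lfloor n/2\rfloor\qquad\text{and}\qquad (s-1)p<\lceil (n-m)/2\rceil ,
\]
and universal approximation fails when either inequality is strictly reversed. The result covers all real orders $s>0$ and adds no state variables. It applies to every control family in the theorem of Li, Lin and Shen, with the vector fields taken to be smooth when $s>1$.
\end{abstract}

\section{Introduction and Problem Formulation}

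A very deep residual network can be idealized as the flow of a controlled differential equation \cite{E}. In this model, Li, Lin and Shen \cite{LLS} showed that composition alone is a source of approximation power: flows of very simple vector fields, followed by a simple terminal map, approximate every continuous function in $L^p$ for $p<\infty$.

An $L^p$ bound says nothing about derivatives, which matter when a network is used to solve a differential equation or to estimate sensitivities. On the other hand, flow maps are homeomorphisms, and this rules out universal approximation in the uniform norm \cite{Dupont,Zhang}. In this paper we locate the place on the Sobolev scale where topology begins to obstruct approximation.

\subsection{The Continuous-Time Hypothesis Space}

A \emph{control family} $\Fcal$ is a set of Lipschitz vector fields on $\R^n$. Let $\varphi^f_t$ be the time-$t$ map of $\dot z=f(z)$. The \emph{attainable set} of $\Fcal$ is
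\[
\Acal_\Fcal=\{\varphi^{f_k}_{t_k}\circ\cdots\circ\varphi^{f_1}_{t_1}
\mid k\ge1,\ f_i\in\Fcal,\ t_i\ge0\}.
\]
Given a \emph{terminal family} $\Gcal$ of maps $\R^n\to\R^m$, the hypothesis space is
\[
\Hode=\{g\circ\varphi\mid g\in\Gcal,\ \varphi\in\Acal_\Fcal\}.
\]
We take the terminal maps to be affine, so that all nonlinearity comes from the flow. Universal approximation then requires $m\le n$.

\subsection{The Problem of Approximation in Sobolev Norms}

We ask for which $(s,p)$ the space $\Hode$ is dense in $W^{s,p}(\Omega;\R^m)$, where $\Omega\subset\R^n$ is a bounded Lipschitz domain. The targets are arbitrary. They may have critical points and level sets of any topology.

The construction in \cite{LLS} shrinks small cubes to points and then moves the points. The resulting approximants are nearly piecewise constant, which is suitable only when $sp<1$. For $s>1$ there is a further difficulty. The gradient of the target must then be reproduced, so the shape of its level sets has to be largely respected. Yet for surjective affine $g$, each level set of $g\circ\varphi$ is a copy of $\R^{n-m}$. We will see that this conflict produces a threshold of its own.

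\section{Main Results and Implications}

In this section we state the results and compare them with earlier work.

\subsection{Notation}

\begin{enumerate}
\item Throughout, $n\ge2$, $1\le m\le n$, $s>0$ and $1\le p<\infty$. We put
\[
d=n-m,\qquad \mu=\lfloor n/2\rfloor,\qquad \kappa=\lceil d/2\rceil .
\]
\item $W^{s,p}$ is the Sobolev space for integer $s$ and the Sobolev--Slobodeckij space otherwise. Smooth means $C^\infty$.
\item $\Diff$ is the group of smooth orientation-preserving diffeomorphisms of $\R^n$, and $\GL_n^+$ is the group of matrices with positive determinant.
\item $P:\R^n\to\R^m$ is the projection onto the first $m$ coordinates, $e_1,\dots,e_n$ is the standard basis, and $\T^d=\R^d/\Z^d$.
\end{enumerate}

\subsection{Approximation Results}

\begin{definition}[Admissible Control Family]\label{def:adm}
A control family $\Fcal$ is \emph{admissible} if the following hold.
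\begin{enumerate}
\item If $f\in\Fcal$, then $Ef(A\,\cdot+b)\in\Fcal$ for all $b\in\R^n$, all diagonal $E$ with entries in $\{0,\pm1\}$ and all diagonal $A$ with entries in $[0,1]$.
\item For each pair $(i,j)$ there is $f\in\Fcal$ whose component $f_i$ fails to be affine on some line parallel to $e_j$.
\end{enumerate}
\end{definition}

The main theorem of \cite{LLS} assumes that $\Fcal$ is restricted affine invariant and that its closed convex hull contains a well function $h$. The first assumption implies condition 1. The second implies condition 2: on a suitable line parallel to $e_j$, the function $h_i$ vanishes on an interval but not identically, whereas being affine on a line is preserved by convex combinations and limits. Condition 2 is essentially the coordinate nonlinearity of Duan and Cai \cite{DC}.

In both theorems below, \emph{the fields in $\Fcal$ are assumed to be smooth if $s>1$}. Some such assumption is needed for $\Hode$ to lie in $W^{s,p}$. For $s\le1$ they need only be Lipschitz.

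\begin{theorem}[Universal Approximation in Sobolev Norms]\label{thm:main}
Let $\Fcal$ be admissible and let $g:\R^n\to\R^m$ be affine and surjective. Suppose that
\begin{equation}\label{eq:range}
sp<\Big\lfloor\frac n2\Big\rfloor
\qquad\text{and}\qquad
(s-1)p<\Big\lceil\frac{n-m}2\Big\rceil .
\end{equation}
Then for every $F\in W^{s,p}(\Omega;\R^m)$ and $\eps>0$ there is $\varphi\in\Acal_\Fcal$ with
\[
\|F-g\circ\varphi\|_{W^{s,p}(\Omega)}\le\eps .
\]
\end{theorem}

Neither threshold can be raised by any choice of control family.

\begin{theorem}[Sharpness of Both Thresholds]\label{thm:sharp}
Suppose that $sp>\lfloor n/2\rfloor$ or $(s-1)p>\lceil(n-m)/2\rceil$. Then there are a smooth $F:\R^n\to\R^m$ and $\eps_0>0$ such that
\[
\|F-g\circ\varphi\|_{W^{s,p}(\Omega)}\ge\eps_0
\]
for every control family $\Fcal$, every $\varphi\in\Acal_\Fcal$ and every affine $g$. The same holds if $m=n$ and $s=1$.
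\end{theorem}

Thus the problem is solved away from the two critical curves $sp=\mu$ and $(s-1)p=\kappa$. We do not decide the remaining cases of equality.

\begin{remark}
Take $m=n$ and $g=\id$. Theorem~\ref{thm:main} says that the flow maps themselves are dense in $W^{s,p}(\Omega;\R^n)$ for $s<\min\{1,\mu/p\}$. In particular they are dense in every $L^p$, $p<\infty$. By the reduction in \cite[Section 3.2]{LLS}, this recovers the main theorem of \cite{LLS} for all the Lipschitz terminal families allowed there.
\end{remark}

\begin{example}[Scalar Regression]
Let $\sigma$ be a Lipschitz activation that is not affine. The fields $V\sigma(Wz+b)$, with $V,W\in\R^{n\times n}$ and $b\in\R^n$, form an admissible family. For $m=1$ we have $\kappa=\mu$, so \eqref{eq:range} reduces to $sp<\lfloor n/2\rfloor$. Hence $\tanh$ networks with a fixed nonzero linear readout are dense in $H^s=W^{s,2}$ for $s<\frac12\lfloor n/2\rfloor$, and are not dense for $s>\frac12\lfloor n/2\rfloor$. The number of derivatives that can be learned grows linearly with the dimension, although no approximant has a critical point.
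\end{example}

\begin{example}[Several Outputs]
For a smooth admissible family, universal approximation in $H^2$ holds if $n\ge10$ and $m\le n-5$. It fails if $m\ge n-2$, however large $n$ is. In $H^1$ it holds for all $m<n$ once $n\ge6$, and here ReLU networks are included.
\end{example}

\subsection{Approximation Theory of Deep Neural Networks}

The work that followed \cite{LLS} has developed along two lines. The first keeps arbitrary targets and the $L^p$ norm, as in the density theorem of Brenier and Gangbo \cite{BG}. It gives explicit controls \cite{RZ} and weaker conditions on the nonlinearity \cite{CLLS}. The second uses stronger norms but takes the targets to be diffeomorphisms. Uniform approximation of diffeomorphisms is proved in \cite{AS,DC}, and Cai and Tai \cite{CT} recently characterized it for affine controls with one nonlinear field. Sobolev approximation of diffeomorphisms is treated in \cite{Ish}, and rates in terms of the time horizon in \cite{CLLS2}. To reach arbitrary targets in stronger norms, one has so far added state variables \cite{Zhang,CT}. Ren and Lim \cite{RL} use linking numbers to exhibit limitations of invertible architectures.

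Theorem~\ref{thm:main} combines arbitrary targets, derivative norms and the original state space. The passage from flows to diffeomorphisms (Proposition~\ref{prop:flows}) is a variant of the results of the second line. The main work is to determine which functions are limits of projections of diffeomorphisms.

\subsection{Sobolev Homeomorphisms and Differential Topology}

For first derivatives, the exponent $\lfloor n/2\rfloor$ is familiar from the study of Jacobians of Sobolev homeomorphisms. Hencl and Mal\'y \cite{HM} and Hencl and Onninen \cite{HO} use linked spheres above this exponent. Below it, Hencl and Vejnar \cite{HV} and Campbell, Hencl and Tengvall \cite{CHT} squeeze space towards a low-dimensional set and then rearrange that set. We use both ideas. The principal contribution here is the range $s>1$, including the threshold $\lceil(n-m)/2\rceil$, which to our knowledge has not appeared before.

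The local deformations in Section~\ref{sec:remove} are modelled on the opening and thickening operations for manifold-valued Sobolev maps \cite{Bethuel,BL,BPV}, and the averaging over translations comes from the same source. We adapt them so that they are limits of diffeomorphisms. We also use two classical forms of the $h$-principle \cite{Phillips,EM}, and Nash's device \cite{Nash} of correcting a derivative one elementary term at a time.

\section{Preliminaries}

\subsection{Background Results from Differential Topology}

The first two results can be found in \cite[Chapters 3 and 8]{Hirsch}.

\begin{proposition}[Transversality]\label{prop:trans}
Let $X$ be a manifold and let $\Psi:X\times\R^l\to\R^k$ be smooth, with surjective derivative in the second variable. For almost every $M\in\R^l$, the zero set of $\Psi(\cdot,M)$ is a submanifold of dimension $\dim X-k$. It is empty if $\dim X<k$.
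\end{proposition}

For a finite union of manifolds we apply this to each piece.

\begin{proposition}[Isotopy Extension]\label{prop:iso}
Let $D$ be a compact manifold, possibly with corners, and let $f_t:D\to\R^n$, $0\le t\le1$, be a smooth family of embeddings. Let $W$ be a neighbourhood of the closure of the union of the nonconstant paths $t\mapsto f_t(x)$. Then $f_1=\psi\circ f_0$ for some $\psi\in\Diff$ equal to the identity outside $W$.

Moreover, on any given ball, each element of $\Diff$ agrees with the time-one map of a smooth, compactly supported, time-dependent vector field.
\end{proposition}

Let $O\subset\R^n$ be open. We call a local diffeomorphism $\Phi:O\to\R^n$ \emph{untwisted} if $D\Phi$ is homotopic to the constant $I$ through maps $O\to\GL_n^+$. The next two statements are special cases of \cite[Theorem A]{Phillips} and \cite[Theorem 3.1.1]{EM}.

\begin{proposition}[Regular Homotopy]\label{prop:phillips}
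If $\Phi$ is untwisted on $O$ and $O'\Subset O$, there is a smooth family of local diffeomorphisms $\Phi_t:O'\to\R^n$ with $\Phi_0=\id$ and $\Phi_1=\Phi$.
\end{proposition}

\begin{proposition}[Holonomic Approximation]\label{prop:hol}
Let $Z\subset\T^d$ be a polyhedron of dimension less than $d$, and let $\eps>0$. There are a diffeomorphism $h$ of $\T^d$, smoothly isotopic to the identity, and a smooth function $\omega(\xi)$ on $\T^d$, such that $|d\omega-d\xi_1|<\eps$ on $h(Z)$.
\end{proposition}

We also use the elementary fact that a local diffeomorphism which is injective on a compact set is injective on a neighbourhood of that set.

\subsection{From Flow Maps to Diffeomorphisms}

Let $\Tcal$ be the $C^\infty_\loc$ topology if the fields in $\Fcal$ are smooth. Otherwise let it be the topology of simultaneous convergence in $C^0_\loc$ and $W^{1,p}_\loc$.

\begin{proposition}\label{prop:flows}
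If $\Fcal$ is admissible, the $\Tcal$-closure of $\Acal_\Fcal$ contains $\Diff$.
\end{proposition}

\begin{proof}
Let $\Ccal$ be the set of elements of $\Diff$ in this closure. Right composition with an element of $\Acal_\Fcal$ is $\Tcal$-continuous, and so is left composition with a smooth map. Hence $\Ccal$ is closed under composition. Let $\Vcal$ be the set of smooth Lipschitz fields $v$ with $\varphi_t^v\in\Ccal$ for all $t\in\R$. By the Lie--Trotter formula and smooth dependence on the field, $\Vcal$ is a vector space, and it is $C^\infty_\loc$-closed among smooth Lipschitz fields.

\emph{Step 1: if $f\in\Fcal$ and $\varrho$ is a mollifier, then $v=f*\varrho\in\Vcal$.}
The Riemann sums of the convolution are convex combinations $\sum_l\lambda_lf_l$ of translates of $f$, and they converge to $v$ in $\Tcal$. This settles the smooth case.

In the Lipschitz case put $L=\lip(f)$. For a fixed Riemann sum, let $T_h$ be the composition of the maps $\varphi^{f_l}_{\lambda_lh}$. Then $(T_h-\id)/h$ is an average of maps $f_l\circ\chi$, in which $f_l$ has weight $\lambda_l$. The intermediate flow maps $\chi$ tend to $\id$ locally uniformly as $h\to0$, and $\lip(\chi-\id)\le e^{Lh}-1$. Approximating $Df_l$ in $L^p_\loc$ by continuous functions, we see that $(T_h-\id)/h\to\sum_l\lambda_lf_l$ in $\Tcal$.

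Fix $t>0$. A diagonal choice gives $U_k\in\Acal_\Fcal$ with
\[
U_k=\id+h(v+r_k),\qquad h=t/k,\qquad r_k\to0\text{ in }\Tcal,\qquad \lip(U_k^{\pm1})\le e^{Lh}.
\]
By the convergence of Euler's method, $U_k^i-\varphi^v_{ih}\to0$ locally uniformly, uniformly in $i\le k$. Likewise, the ordered product $\Pi_k=\prod_{i<k}(I+h\,Dv\circ U_k^i)$ tends to $D\varphi^v_t$ locally uniformly. The chain rule gives, almost everywhere,
\[
|D(U_k^k)-\Pi_k|\le e^{Lt}h\sum_{i<k}|Dr_k|\circ U_k^i .
\]
The right side tends to zero in $L^p_\loc$, since the iterates are uniformly bi-Lipschitz. Thus $\varphi^v_t\in\Ccal$. For negative times use $-f$.

\emph{Step 2: fields depending on one coordinate.}
Let $\mathcal W$ be the $C^0_\loc$-closed linear span of $\Fcal$. If $v\in\mathcal W$ is smooth and Lipschitz, then $v*\varrho\in\Vcal$ by Step 1 and closedness. Shrinking $\varrho$ gives $v\in\Vcal$.

By admissibility, for each $(i,j)$ the space $\mathcal W$ contains $\sigma(ax_j+b)e_i$ for all $a\in[0,1]$ and $b\in\R$, where $\sigma$ is Lipschitz and not affine. In particular $\sigma$ is not a polynomial. We argue as in \cite{Leshno}. For each $l$, some mollification of $\sigma$ has a nonzero $l$-th derivative at some $b$. Differentiating $l$ times in $a$ at $a=0$ gives $x_j^le_i\in\mathcal W$. Therefore $\Vcal$ contains all affine fields and all fields $\sin(x_1+b)e_i$.

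\emph{Step 3: all fields.}
Since $\Vcal$ contains the linear fields, $\GL_n^+\subset\Ccal$. So $\Vcal$ is invariant under conjugation by $\GL_n^+$, and it contains $\sin(\xi\cdot x+b)e_i$ for all $\xi,b,i$. By Fourier series on large cubes, it contains every smooth compactly supported field. The flow of a time-dependent field is a $C^\infty_\loc$ limit of compositions of autonomous flows. The last part of Proposition~\ref{prop:iso} finishes the proof.
\end{proof}

\subsection{Approximable Maps and Thin Sets}\label{sec:approx}

A surjective affine $g$ can be written as $\lambda\circ P\circ A$, where $A\in\GL_n^+$ and $\lambda$ is an affine bijection of $\R^m$. By Proposition~\ref{prop:flows} and the density of smooth functions, Theorem~\ref{thm:main} reduces to a statement about $P\circ\Diff$.

\begin{definition}[Approximable Map]
A map $G\in W^{s,p}_\loc(O;\R^m)$ is \emph{approximable on $O$} if $P\varphi_i\to G$ in $W^{s,p}_\loc(O)$ for some $\varphi_i\in\Diff$. It is \emph{approximable near} a compact set if it is approximable on some neighbourhood of that set.
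\end{definition}

We must show that, under \eqref{eq:range}, every smooth map is approximable on $\R^n$. Three properties will be used without comment.
\begin{itemize}
\item A map is approximable on $O$ if it is approximable near every compact subset of $O$.
\item Approximability on $O$ passes to limits in $W^{s,p}_\loc(O)$.
\item If $G$ is approximable on $O$ and $\psi\in\Diff$, then $G\circ\psi$ is approximable on $\psi^{-1}(O)$.
\end{itemize}
Approximability on two open sets does not formally imply approximability on their union.

\begin{definition}[Thin Set]
A relatively closed set $Y\subset O$ is \emph{$q$-thin} if each compact subset of $Y$ can be covered by at most $C\delta^{q-n}$ balls of radius $\delta$, for all $\delta\le1$. The constant may depend on the subset.
\end{definition}

Every relatively closed set is $0$-thin. The image under a smooth map of a compact subset of a manifold of dimension at most $n-q$ is $q$-thin.

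Since \eqref{eq:range} is strict, we may increase $s$ slightly when proving approximability. \emph{Until Section~\ref{sec:obstruct} we assume \eqref{eq:range} and that $s$ is not an integer.} Fix an integer $N>s$. We use the following two equivalent descriptions of the norm of $W^{s,p}(\R^n)$; see \cite[Chapter 6]{BeL} and \cite[Chapter 5]{BS}:
\begin{equation}\label{eq:norm}
\|v\|^p:=\|v\|_{L^p}^p+\int_{|h|<1}\frac{\|\Delta_h^Nv\|_{L^p}^p}{|h|^{n+sp}}\,dh
\ \asymp\ \int_0^\infty \frac{\mathcal K(t,v)^p}{t^{sp/N}}\,\frac{dt}t .
\end{equation}
Here $\Delta_h^N$ is the $N$-th difference, and
\[
\mathcal K(t,v)=\inf\{\|v_0\|_{L^p}+t\|v_1\|_{W^{N,p}}\mid v=v_0+v_1\}.
\]
The first description gives
\begin{equation}\label{eq:sumscale}
\Big\|\sum_\nu v_\nu\Big\|^p\le C\sum_\nu\|v_\nu\|^p,
\qquad
\|v(\cdot/\delta)\|^p\le C\delta^{n-sp}\|v\|^p\quad(\delta\le1),
\end{equation}
provided, in the first inequality, that the supports have bounded overlap.

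\section{Proof of Main Results}

We first show that thin sets can be ignored. This allows us to pass successively from embeddings to local diffeomorphisms, to submersions, and to arbitrary maps. The obstructions are treated last.

\subsection{Removal of Thin Sets}\label{sec:remove}

\begin{proposition}[Removal of Thin Sets]\label{prop:remove}
Let $F:O\to\R^m$ be smooth and let $Y\subset O$ be $q$-thin, where $q\ge0$ and $q>(s-1)p$. If $F$ is approximable on $O\setminus Y$, then it is approximable on $O$.
\end{proposition}

We will cover $Y$ by small cubes and attach these to the region of approximability in $n+1$ stages, changing $F$ a little at each stage. In this subsection, $|\cdot|$ is the maximum norm on points, and $A^t$ is the open $t$-neighbourhood of $A$ in that norm.

\subsubsection{Tiles and Local Deformations}

For $\nu\in\Z^n$ define the \emph{tile} $Q_\nu=2\nu+[-1,1]^n$. The \emph{index} of $\nu$ is the number of its odd entries. A \emph{face} of $\nu$ is obtained by changing some odd entries by $\pm1$. A finite set $L\subset\Z^n$ is a \emph{complex} if it contains the faces of its elements. Near a tile of index $j$ we write $x-2\nu=(y,w)\in\R^j\times\R^{n-j}$, where $y$ collects the positions at which $\nu$ is odd. An empty vector has norm $0$.

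One stage is described by a number $0<\tau\le1/10$ and complexes $L\subset L_+$ such that all elements of $J=L_+\setminus L$ have the same index $j$. Let $A$ and $A_+$ be the unions of the tiles of $L$ and $L_+$.

For $\nu\in J$, the proper faces of $\nu$ lie in $L$, so $A$ contains $\{|y|=1,\ |w|\le1\}$. Any other tile meeting $\{|y|<1,\ |w|<3\}$ has $\nu$ as a proper face, and so does not belong to $L_+$. Consequently the boxes
\[
B_\nu=\{|y|<1-3\tau,\ |w|<1+3\tau\},\qquad\nu\in J,
\]
satisfy
\begin{equation}\label{eq:geom}
\begin{gathered}
A_+^\tau\cap B_\nu=B_\nu\cap\{|w|<1+\tau\},\qquad
A_+^\tau\setminus\bigcup_{\nu\in J} B_\nu\subset A^{4\tau},\\
A^t\cap B_\nu=B_\nu\cap\{|y|>1-t\}\qquad(3\tau\le t\le1).
\end{gathered}
\end{equation}
These boxes are disjoint. Indeed, for two elements of $J$, either some entry is odd in one and even in the other, or the centres differ by at least $4$ in some coordinate.

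Fix smooth functions $\alpha(y)$ and $\beta(w)$ with values in $[0,1]$, nonincreasing along rays from the origin, such that
\[
\alpha=\begin{cases}1,&|y|\le1-5\tau,\\0,&|y|\ge1-4\tau,\end{cases}
\qquad
\beta=\begin{cases}1,&|w|\le1+3\tau/2,\\0,&|w|\ge1+2\tau.\end{cases}
\]
For $0\le\eps\le1$ we define a deformation $T_\eps$, whose form depends on the index.

If $j<\mu$, we squeeze the $w$ directions:
\begin{equation}\label{eq:squeeze}
T_\eps(y,w)=\big(y,\ w-(1-\eps)\alpha(y)\beta(w)w\big).
\end{equation}
The map $T_0$ is a local diffeomorphism wherever $\alpha\beta<1$.

If $j\ge\mu$, we open a cavity along $\{y=0\}$. Put $\rho_\eps(y)=(\eps^{2k}+\sum_i y_i^{2k})^{1/(2k)}$, with $k$ so large that $\rho_0(y)\ge1-5\tau$ implies $|y|\ge1-6\tau$. Choose a smooth $\gamma\ge0$ with $\gamma'>-1$, equal to $1-5\tau$ near $0$ and to $0$ on $[1-4\tau,\infty)$. Set
\begin{equation}\label{eq:cavity}
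T_\eps(y,w)=\Big(y+\beta(w)\,\gamma(\rho_0(y))\frac{y}{\rho_\eps(y)},\ w\Big).
\end{equation}
Now $T_0$ is defined, and is a local diffeomorphism, for $y\ne0$. Where $\beta=1$, its first component has norm at least $1-6\tau$, because $t+\gamma(t)\ge\gamma(0)$.

In both cases $T_\eps\in\Diff$ for $\eps>0$. Indeed, it multiplies one block of variables by a positive factor, has positive radial derivative in that block, and is the identity outside a compact set. Put $r=1$ in case \eqref{eq:squeeze}, and $r=\min\{1,|y|\}$ in case \eqref{eq:cavity}. Uniformly in $\eps$,
\begin{equation}\label{eq:derivs}
|D^lT_\eps|\le C_l\,r^{-l}\quad(l\ge1),\qquad r^{-sp}\in L^1_\loc(\R^n).
\end{equation}
For \eqref{eq:cavity}, the first claim holds because $y/\rho_\eps(y)$ is homogeneous of degree zero in $(y,\eps)$. The second holds because $sp<\mu\le j$.

For $|z|<\tau/2$ put $T_\eps^z(x)=T_\eps(x-z)+z$. This map sends $B_\nu$ into itself and is the identity outside a compact subset of $B_\nu$.

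\begin{lemma}\label{lem:average}
For $v\in W^{s,p}(\R^n)$,
\[
\int_{|z|<\tau/2}\|v\circ T_0^z-v\|^p\,dz\le C\|v\|^p,
\]
with $C$ independent of $v$ and $\nu$. If $v$ is smooth, then $\|v\circ T_\eps^z-v\circ T_0^z\|\to0$ as $\eps\to0$, for every $z$.
\end{lemma}

\begin{proof}
Up to a translation in $x$, the function to be estimated is
\[
R(x,z)=v(T_0(x)+z)-v(x+z),
\]
which vanishes for $x\notin B_\nu$. Taking differences in $x$, we have
\[
\|\Delta_h^NR(x,\cdot)\|_{L^p}\le C\|v\|_{L^p},\qquad
\|\Delta_h^NR(x,\cdot)\|_{L^p}\le C\Big(\frac{|h|}{r(x)}\Big)^N\|v\|_{W^{N,p}} .
\]
The first bound is translation invariance in $z$. For $|h|\le r(x)/(2N)$, the second follows from the chain rule, \eqref{eq:derivs} and Minkowski's inequality. For larger $h$ it follows from the first. By linearity in $v$, the left side is at most $C\mathcal K((|h|/r(x))^N,v)$. Hence \eqref{eq:norm} gives
\[
\int_{|h|<1}\frac{\|\Delta_h^NR(x,\cdot)\|^p_{L^p}}{|h|^{n+sp}}\,dh\le Cr(x)^{-sp}\|v\|^p .
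\]
Only a bounded set of $x$ contributes, and we integrate over it. The $L^p$ part of the norm is immediate.

For smooth $v$, the $N$-th difference of $v\circ T_\eps^z-v$ at $x+z$ is bounded by $C\min\{1,|h|/r(x)\}^N$, uniformly in $\eps$. Dominated convergence gives the second assertion.
\end{proof}

\subsubsection{Attaching the Tiles}

In the next two lemmas, $G$ is approximable on $A^{10\tau}$. We fix a cutoff $\zeta\in C_c^\infty(A^{10\tau})$ equal to $1$ on $A^{9\tau}$, and $\varphi_i\in\Diff$ such that
\[
v_i=\zeta\,(P\varphi_i-G)\qquad\text{satisfies}\qquad\sum_i\|v_i\|^p<\infty .
\]
By Lemma~\ref{lem:average}, for each $\nu\in J$ and almost every $z$,
\begin{equation}\label{eq:ae}
\|v_i\circ T_0^z-v_i\|\to0 .
\end{equation}

\begin{lemma}[Tiles of High Index]\label{lem:high}
Let $j\ge\mu$ and let $G\in W^{s,p}_\loc(\R^n)$ be approximable on $A^{10\tau}$. Let $H$ equal $T_0^{z_\nu}$ on each $B_\nu$, $\nu\in J$, and the identity elsewhere. For almost every choice of the shifts $(z_\nu)$, the map $G\circ H$ lies in $W^{s,p}_\loc(\R^n)$ and is approximable on $A_+^\tau$.
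\end{lemma}

\begin{proof}
The first assertion is Lemma~\ref{lem:average} applied to a cutoff of $G$. By \eqref{eq:geom} and \eqref{eq:cavity}, $H$ maps almost every point of $A_+^\tau$ into $A^{7\tau}$. So on $A_+^\tau$ we have $P\varphi_i\circ H-G\circ H=v_i\circ H$, which tends to zero by \eqref{eq:ae}. Each $P\varphi_i\circ H$ is approximable on $\R^n$, by the second assertion of Lemma~\ref{lem:average}.
\end{proof}

For $j<\mu$, let $S$ equal $T_0$ on each $B_\nu$, $\nu\in J$, and the identity elsewhere. It is a $C^\infty$ limit of elements of $\Diff$. Define
\[
D=\bigcup_{\nu\in J}\{|y|\le1-4\tau,\ w=0\},\qquad
D_0=\bigcup_{\nu\in J}\{|y|\le1-7\tau,\ w=0\}.
\]
By \eqref{eq:geom}, and because $S$ does not change $y$,
\begin{equation}\label{eq:Simage}
S\big(\overline{A^{6\tau}}\big)\subset A^{7\tau},\qquad
S\big(A_+^\tau\setminus A^{6\tau}\big)\subset D,\qquad
A^{7\tau}\cap D_0=\emptyset .
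\end{equation}
The next lemma uses the case $q=\mu$ of Proposition~\ref{prop:remove}. That case will be proved without it.

\begin{lemma}[Tiles of Low Index]\label{lem:low}
Assume Proposition~\ref{prop:remove} for $q=\mu$. Let $j<\mu$ and let $G$ be smooth on $\R^n$ and approximable on $A^{10\tau}$. Then $G\circ S$ is approximable on $A_+^\tau$.
\end{lemma}

\begin{proof}
The smooth map $G_{i,z}=(G+v_i)(\cdot+z)$ equals $P\varphi_i(\cdot+z)$ on $A^{8\tau}$. By \eqref{eq:ae}, for almost every small $z$ we have $G_{i,z}\circ S\to G(S(\cdot)+z)$ in $W^{s,p}_\loc$. This limit tends to $G\circ S$ as $z\to0$. We may therefore assume that $G=P\varphi$ on $A^{8\tau}$, with $\varphi\in\Diff$.

\emph{Moving $D$.}
Let $\Phi=(G,\varphi_{m+1},\dots,\varphi_n)$, where the subscripts denote components. Then $\Phi=\varphi$ on $A^{8\tau}$. Take a smooth $\chi\ge0$ that is positive exactly on $\bigcup_{\nu\in J}\{|y|<1-7\tau,\ |w|<1\}$, and set
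\[
\Phi_t(x)=(1-t)\varphi(x)+t\,\Phi(x)+t\,\chi(x)(Mx+b),\qquad0\le t\le1 .
\]
Then $\Phi_t=\varphi$ on $A^{7\tau}$. We claim that, for almost every matrix $M$ and vector $b$, every $\Phi_t|_D$ is an embedding.

For $t>0$, $x\in D$ and $\chi(x)>0$, apply Proposition~\ref{prop:trans} to the equations $\Phi_t(x)=\Phi_t(x')$ and $D\Phi_t(x)\xi=0$. Here $x'\in D\setminus\{x\}$, and $\xi$ is a unit vector tangent to $D$. Each equation has $n$ components and at most $2j+1<n$ unknowns, so it has no solution. If $t=0$, or if $x\in D$ and $\chi(x)=0$, then $\Phi_t$ and $\varphi$ have the same value and derivative at $x$. This proves the claim.

Let $\Gamma=\bigcup_t\Phi_t(D_0)$. By Proposition~\ref{prop:iso}, for every neighbourhood $W$ of $\Gamma$ there is $\psi\in\Diff$, equal to the identity outside $W$, with $\psi\circ\varphi=\Phi_1$ on $D$.

\emph{The set disturbed by the motion is thin.}
Consider the compact set
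\[
Y=\{x\in\overline{A^{6\tau}}\mid\varphi(S(x))\in\Gamma\}.
\]
Suppose that $x\in\overline{A^{6\tau}}$ is a critical point of $S$. Then $\alpha\beta=1$ at $x$, so $S(x)\in D\setminus D_0$ by \eqref{eq:Simage}. Since $\varphi(S(x))=\Phi_t(S(x))$ and $\Phi_t|_D$ is injective for all $t$, we get $x\notin Y$. Thus $\varphi\circ S$ is a local diffeomorphism near $Y$. Now $\Gamma$ is a smooth image of a compact manifold of dimension $j+1\le\mu\le n-\mu$. Hence $Y$ is $\mu$-thin.

\emph{Conclusion.}
Given a compact $K\subset A_+^\tau\setminus Y$, choose $W$ disjoint from $\varphi(S(K\cap\overline{A^{6\tau}}))$. By \eqref{eq:Simage}, $\psi\circ\varphi\circ S=\Phi_1\circ S$ on $K$. The left side is a $C^\infty_\loc$ limit of elements of $\Diff$. So $P\Phi_1\circ S$ is approximable on $A_+^\tau\setminus Y$, and by our assumption it is approximable on $A_+^\tau$. Finally let $(M,b)\to0$.
\end{proof}

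\subsubsection{Proof of Proposition~\ref{prop:remove}}

\begin{proof}
Fix a compact $K\subset O$ and a compact neighbourhood $K'\subset O$ of $K$. It suffices to prove approximability on the interior of $K$. After changing $F$ outside $K'$, we may assume $F\in C_c^\infty(\R^n)$.

For small $\delta$ we use the coordinates in which $F$ becomes $F_\delta(x)=F(x_0+\delta x)$, and we keep the names of the sets. Let $L_n$ be the smallest complex containing every $\nu$ whose tile meets $K$. Let $L_{-1}$ be the smallest complex containing every $\nu\in L_n$ whose tile is at distance more than $10$ from $Y\cap K'$. Since $Y$ is $q$-thin,
\begin{equation}\label{eq:count}
\#(L_n\setminus L_{-1})\le C\delta^{q-n},
\end{equation}
uniformly in $x_0$. Let $L_j$ consist of $L_{-1}$ and the elements of $L_n$ of index at most $j$. Let $A_j$ be the union of its tiles, and put $\tau_j=10^{-j-1}$. For small $\delta$, the whole construction takes place in the interior of $K'$, and $G_{-1}=F_\delta$ is approximable on $A_{-1}^{1}$.

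Apply the constructions above to $L_{j-1}\subset L_j$ with $\tau=\tau_j$, and put
\[
G_j=G_{j-1}\circ S_j\quad(0\le j<\mu),\qquad
G_j=G_{j-1}\circ H_j\quad(\mu\le j\le n).
\]

\textbf{Claim:} $G_{\mu-1}$ is approximable on $A_{\mu-1}^{\tau_{\mu-1}}$.

Suppose first that $q=\mu$. Let $Z$ be the set of points with at least $n-\mu+1$ coordinates in $4\Z$. The projection of $Y\cap K'$ onto any $n-\mu+1$ coordinates is a null set. We can therefore choose $x_0$ so that $Z$ misses $Y\cap K'$. Each $S_j$ maps $Z$ into itself, and the sets $D$ lie in $Z$. By \eqref{eq:Simage} and induction, $S_0\circ\dots\circ S_{\mu-1}$ maps $A_{\mu-1}^{\tau_{\mu-1}}$ into $A_{-1}^1\cup Z$. Its image thus lies in $\operatorname{int}K'\setminus Y$, where $F_\delta$ is approximable. Since this composition is a $C^\infty$ limit of elements of $\Diff$, the claim follows.

The rest of the proof then establishes the proposition for $q=\mu$. Once that case is known, the claim for general $q$ follows by applying Lemma~\ref{lem:low} for $j=0,\dots,\mu-1$.

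\textbf{Estimate of the error.}
Write $G_j-G_{j-1}=\sum_{\nu\in L_j\setminus L_{j-1}}u_\nu$, with $u_\nu$ supported in $B_\nu$. We show that the shifts can be chosen so that $\|u_\nu\|\le C\delta$, with $C$ independent of $\nu$ and $\delta$.

For $j<\mu$ this follows from the chain rule, because the derivatives of $F_\delta$ of positive order are $O(\delta)$. For $j\ge\mu$, let $\zeta_\nu$ be a translate of a fixed cutoff, equal to $1$ on $B_\nu$. Then
\[
u_\nu=v\circ T_0^{z_\nu}-v,\qquad v=\zeta_\nu\,\big(G_{j-1}-F_\delta(2\nu)\big).
\]
Only boundedly many earlier corrections meet $\supp\zeta_\nu$, so $\|v\|\le C\delta$ by induction on $j$. By Lemma~\ref{lem:average}, the required bound holds for a set of $z_\nu$ of positive measure. We can thus choose the shifts so that these bounds and the conclusion of Lemma~\ref{lem:high} hold together.

After the last stage, $G_n$ is approximable on a neighbourhood of $K$. By \eqref{eq:sumscale} and \eqref{eq:count}, the $p$-th power of its distance to $F$, measured in the original coordinates, is at most
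\[
C\,\delta^{n-sp}\cdot\delta^{q-n}\cdot\delta^p=C\,\delta^{\,q-(s-1)p}.
\]
This tends to zero with $\delta$.
\end{proof}

\subsection{Deformations along Level Sets and the Proof of Theorem~\ref{thm:main}}

By \eqref{eq:range}, Proposition~\ref{prop:remove} applies to $\mu$-thin sets and to $\kappa$-thin sets. We combine it with the observation that a deformation along the level sets of $F$ does not change $F$, however large its derivatives are.

\subsubsection{Shrinking Maps}

For $1\le q\le k$, let $Z_q\subset\R^k$ be the set of points with fewer than $q$ non-integer coordinates. Let $Y_q\subset\R^k$ be the set of points with at least $q$ coordinates in $\frac12+\Z$. These are locally finite unions of coordinate planes, of dimension $q-1$ and codimension $q$ respectively.

Let $X$ be a compact set disjoint from $Y_q$. For some $\eta>0$, each point of $X$ has fewer than $q$ coordinates within $\eta$ of $\frac12+\Z$. Take a smooth nondecreasing function that equals the nearest integer outside the $\eta$-neighbourhood of $\frac12+\Z$, and apply it to each coordinate. This gives a smooth version $V$ of the shrinking map of \cite{LLS}, with
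\[
V(X)\subset Z_q .
\]
The maps $V_t=(1-t)\id+tV$, $0\le t<1$, form an isotopy. They preserve each closed unit cube of the grid, and their speed is bounded independently of $X$.

Now let $(F,\theta):U\to\R^m\times\R^d$ be a local diffeomorphism, $K\subset U$ compact and $\ell>0$. Let $g_t$ be an isotopy of $\R^d$, starting at the identity and generated by a bounded field $a_t$. Pull back the field $(0,\ell a_t(\cdot/\ell))$ by $(F,\theta)$, and multiply it by a fixed cutoff in $C_c^\infty(U)$ equal to $1$ near $K$. We call the resulting flow $\hat g_t\in\Diff$ the \emph{lift at scale $\ell$}. For small $\ell$,
\begin{equation}\label{eq:lift}
F\circ\hat g_t=F,\qquad|\hat g_t-\id|\le C\ell,\qquad
\theta\circ\hat g_t=\ell\,g_t(\theta/\ell)\ \text{ near }K .
\end{equation}
The constant $C$ and the required smallness of $\ell$ depend on the isotopy only through a bound on its speed. As $t\to1$, the lifts $\hat V_t$ converge uniformly near $K$ to a smooth map $\hat V$. It is obtained by applying the local inverse of $(F,\theta)$ to $(F,\ell V(\theta/\ell))$.

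\subsubsection{Embeddings, Local Diffeomorphisms and Submersions}

In the next three lemmas $d\ge1$.

\begin{lemma}\label{lem:emb}
If $\Phi:O\to\R^n$ is untwisted and injective, then $P\Phi$ is approximable on $O$.
\end{lemma}

\begin{proof}
Let $O_1\Subset O$. Choose $\ell$ so small that the closed cubes of the grid $\ell\Z^n$ meeting $O_1$ form a compact set $K\subset O$. Put $Z=K\cap\ell Z_\mu$.

Take $\Phi_t$ near $K$ from Proposition~\ref{prop:phillips}, and add $t(1-t)Mx$. For small $M$, these maps are still local diffeomorphisms near $K$. Since $2(\mu-1)+1<n$, Proposition~\ref{prop:trans} shows that for almost every $M$ they are all injective on $Z$. By compactness of $[0,1]\times Z$, they are embeddings of one neighbourhood of $Z$. Proposition~\ref{prop:iso} gives $\psi\in\Diff$ with $\psi=\Phi$ on a neighbourhood $U$ of $Z$.

Let $X\subset O_1\setminus\ell Y_\mu$ be compact. Cutting off the rescaled shrinking isotopy outside $K$, we obtain a compactly supported diffeomorphism $\chi$ of $O$ with $\chi(X)\subset U$. Near $X$,
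\[
\Phi=(\Phi\circ\chi^{-1}\circ\Phi^{-1})\circ\psi\circ\chi .
\]
The first and last factors extend by the identity to elements of $\Diff$. So $P\Phi$ is approximable on $O_1\setminus\ell Y_\mu$, and Proposition~\ref{prop:remove} removes the $\mu$-thin set.
\end{proof}

The second threshold enters in the following lemma, through the inequality $2\kappa-1\le d$.

\begin{lemma}\label{lem:imm}
If $\Phi=(F,u):O\to\R^m\times\R^d$ is untwisted, then $F$ is approximable on $O$.
\end{lemma}

\begin{proof}
Let $O_1\Subset O$ and let $K\subset O$ be a compact neighbourhood of $\overline{O_1}$. There is $r>0$ such that, for all small $d\times n$ matrices $M$, the map
\[
\Phi_M=(F,u_M),\qquad u_M(x)=u(x)+Mx,
\]
is untwisted near $K$ and separates distinct points of $K$ at distance less than $r$. We use lifts with respect to $(F,u)$ and the compact set $\overline{O_1}$. Choose $\ell$ so small that \eqref{eq:lift} holds for all shrinking isotopies and their lifts map $O_1$ into $K$.

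The set $u^{-1}(\ell Y_\kappa)$ is $\kappa$-thin. By Proposition~\ref{prop:remove}, it suffices to prove approximability on each open $O_2\Subset O_1\setminus u^{-1}(\ell Y_\kappa)$. Choose $V$ so that
\[
\hat V(O_2)\subset Z:=K\cap u^{-1}(\ell Z_\kappa).
\]
The set $Z$ is covered by finitely many preimages $\Sigma$ under $u$ of $(\kappa-1)$-dimensional planes. Each $\Sigma$ is a relatively closed submanifold of $O$ of dimension $m+\kappa-1$. Since $F$ is a submersion,
\[
\{(x,x')\in O_2\times\Sigma\mid F(x)=F(x'),\ x'\ne\hat V(x)\}
\]
is a manifold of dimension $n+\kappa-1$. By Proposition~\ref{prop:trans}, for almost every small $M$ the equation $u_M(\hat V(x))=u_M(x')$ cuts out of it a submanifold of dimension
\[
n+\kappa-1-d\le n-\kappa .
\]
Fix an $M$ that works for every $\Sigma$, and put
\[
Y=\{x\in O_2\mid \Phi_M(\hat V(x))=\Phi_M(x')\text{ for some }x'\in Z,\ |x'-\hat V(x)|\ge r\}.
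\]
This set is relatively closed. Each compact subset of it is covered by projections of compact subsets of the submanifolds just found. So $Y$ is $\kappa$-thin.

Let $X\subset O_2\setminus Y$ be compact. By the choice of $r$ and $Y$, the map $\Phi_M$ is injective on $\hat V(X)$, and hence on a neighbourhood $U$ of $\hat V(X)$. Shrinking $U$ if necessary, Lemma~\ref{lem:emb} shows that $F=P\Phi_M$ is approximable on $U$. For $t$ close to $1$ we have $\hat V_t(X)\subset U$, so $F=F\circ\hat V_t$ is approximable near $X$. Thus $F$ is approximable on $O_2\setminus Y$, and by Proposition~\ref{prop:remove} on $O_2$.
\end{proof}

Next we replace the derivative $Du$ by an arbitrary matrix field.

\begin{lemma}\label{lem:sub}
Let $F:O\to\R^m$ be smooth. Suppose there is a continuous $B:O\to\R^{d\times n}$ such that $\binom{DF}{B}$ maps $O$ into $\GL_n^+$ and is homotopic there to the constant $I$. Then $F$ is approximable on $O$.
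\end{lemma}

\begin{proof}
Call a one-form \emph{elementary} if it equals $\lambda\,d\theta_1$, where $(F,\theta)$ is a chart on an open set $U\subset O$ and $\lambda\in C_c^\infty(U)$.

\textbf{Claim:} Let $\lambda\,d\theta_1$ be elementary, let $K$ be a compact subset of an open set $O'\subset O$, and let $\eps>0$. There are a smooth function $f$ and a compact $K'\subset O'$ such that $|df-\lambda\,d\theta_1|<\eps$ on $K'$, and approximability of $F$ near $K'$ implies approximability near $K$.

To prove the claim, apply Proposition~\ref{prop:hol} to $Z_\kappa/\Z^d$ with a tolerance $\eps'$. This set has dimension $\kappa-1<d$. Regard $\omega$ as a periodic function on $\R^d$, and lift $h$ and its isotopy to $\R^d$. Let $W$ be a closed periodic neighbourhood of $h(Z_\kappa)$ on which $|d\omega-d\xi_1|\le\eps'$. Choose open sets with $K\subset O_1\Subset O_2\Subset O'$ and $\supp\lambda\subset U_1\Subset U$. Define
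\[
f=\ell\,\lambda\,\omega(\theta/\ell),\qquad
K'=\overline{O_2}\cap\big(\{\lambda=0\}\cup\{x\in\supp\lambda\mid\theta(x)/\ell\in W\}\big).
\]
On $K'$ we have $|df-\lambda\,d\theta_1|\le C\eps'+C\ell\sup|\omega|$. This is less than $\eps$ if first $\eps'$ and then $\ell$ are small.

The set $Y=\overline{U_1}\cap\theta^{-1}(\ell Y_\kappa)$ is $\kappa$-thin. Given a compact $X\subset O_1\setminus Y$, choose $V$ and $t<1$ so that $h\circ V_t$ maps $\theta(X\cap\overline{U_1})/\ell$ into $W$. Let $\psi=\hat h\circ\hat V_t$, with the lifts taken for a fixed compact neighbourhood of $\overline{U_1}$ in $U$. By \eqref{eq:lift}, for $\ell$ small independently of $X$, this map sends
\[
X\text{ into }O_2,\qquad X\cap\overline{U_1}\text{ into }\{\theta/\ell\in W\},\qquad
X\setminus U_1\text{ into }\{\lambda=0\}.
\]
So $\psi(X)\subset K'$. If $F$ is approximable near $K'$, then $F=F\circ\psi$ is approximable near every such $X$. By Proposition~\ref{prop:remove} it is then approximable on $O_1$. This proves the claim.

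Now fix a compact $K_0\subset O$ and open sets with $K_0\subset O_0\Subset O_*\Subset O$. Near $\overline{O_*}$ we may assume that $B$ is smooth. By a partition of unity, each row of $B$ is on $O_*$ a finite sum of elementary forms plus a combination of the rows of $DF$. Deleting the latter combinations is a homotopy within $\GL_n^+$, so we may assume that they are absent.

Apply the claim to the elementary terms of all rows, one after another, starting with $K_0\subset O_0$. After each step, replace the compact set by $K'$, and intersect the open set with $\{|df-\lambda\,d\theta_1|<\eps\}$. Adding up the functions $f$ in each row gives a smooth map $u$ into $\R^d$, with $|Du-B|\le C\eps$ on the final open set. For small $\eps$, the map $(F,u)$ is untwisted there. By Lemma~\ref{lem:imm}, $F$ is approximable near the final compact set. Going back through the steps, it is approximable near $K_0$.
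\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Section~\ref{sec:approx}, we must show that a smooth $F$ is approximable on $\R^n$. If $d=0$, then \eqref{eq:range} gives $s<1$, and we apply Proposition~\ref{prop:remove} with $q=0$ and $Y=O=\R^n$.

Let $d\ge1$. By Proposition~\ref{prop:trans}, after adding an arbitrarily small linear map to $F$, the set
\[
\{(x,t,\xi)\in\R^n\times\R\times S^{m-1}\mid\xi^\top(DF(x)+tP)=0\}
\]
is a manifold of dimension $m$. Its projection $Y$ to $\R^n$ is closed and $d$-thin, since $t$ is bounded when $x$ is. On $O=\R^n\setminus Y$, the matrices $(1-t)P+t\,DF$ have rank $m$ for all $t\in[0,1]$.

Taking the first $m$ rows makes $\GL_n^+$ a fibre bundle over the $m\times n$ matrices of rank $m$. Lifting this homotopy, starting from the constant $I$, provides the field $B$ required in Lemma~\ref{lem:sub}. Hence $F$ is approximable on $O$. Since $d\ge\kappa>(s-1)p$, Proposition~\ref{prop:remove} removes $Y$.
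\end{proof}

\subsection{The Two Obstructions and the Proof of Theorem~\ref{thm:sharp}}\label{sec:obstruct}

Now $s>0$ is arbitrary and $|\cdot|$ is the Euclidean norm. Let $\mathcal Mv(x)$ be the supremum of the averages of $|v|$ over the balls $B(x,r)$, $r\le1$. Both obstructions use a standard estimate from potential theory (compare \cite{AH}).

\begin{lemma}\label{lem:content}
Let $0<q<\min\{\sigma p,n\}$ and $\eps,\eta>0$. If $\|v\|_{W^{\sigma,p}(\R^n)}$ is small enough, then $\{\mathcal Mv>\eps\}$ can be covered by balls of radii $r_i\le5$ with $\sum_ir_i^{n-q}<\eta$.
\end{lemma}

\begin{proof}
Choose $a$ with $q/p<a<\min\{\sigma,n\}$. Then $v$ is the convolution of the Bessel kernel of order $a$ with a function $f$ satisfying $\|f\|_{L^p}\le C\|v\|_{W^{\sigma,p}}$. This kernel, and its averages over balls of radius at most one, are bounded by $C|x|^{a-n}e^{-|x|/2}$. H\"older's inequality on dyadic annuli gives
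\[
\mathcal Mv(x)\le C\|f\|_{L^p}
+C\sum_{k\ge0}2^{-k(a-q/p)}\Big(2^{k(n-q)}\int_{B(x,2^{-k})}|f|^p\Big)^{1/p}.
\]
If $\|f\|_{L^p}$ is small, each point with $\mathcal Mv>\eps$ is therefore the centre of a ball of radius $r\le1$ on which $\int|f|^p\ge c\,\eps^pr^{n-q}$. The Vitali covering lemma gives a cover with $\sum_i r_i^{n-q}\le C\eps^{-p}\|f\|_{L^p}^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In each case we choose $F$ and derive a contradiction when $G=g\circ\varphi$ is sufficiently close to it. In the first two cases, $v$ is the product of $G-F$ and a fixed cutoff in $C_c^\infty(\Omega)$, equal to $1$ near the compact sets considered.

\emph{Case 1: $sp>\mu$.}
Place in $\Omega$ two disjoint round spheres $\Sigma_-$ and $\Sigma_+$, of dimensions $n-1-\mu\le\mu$ and $\mu$, with linking number $\pm1$. This number is the degree of
\[
\Sigma_-\times\Sigma_+\to S^{n-1},\qquad(x,x')\mapsto\frac{x'-x}{|x'-x|}.
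\]
Choose $F$ with first component equal to $\pm1$ near $\Sigma_\pm$. The translations $z$ for which $(\Sigma_-\cup\Sigma_+)+z$ meets a given ball of radius $r\le5$ form a set of measure at most $Cr^{n-\mu}$. Since $v$ is continuous, $|v|\le\mathcal Mv$ everywhere. By Lemma~\ref{lem:content} with $q=\mu$, there is a small $z$ with $|v|\le1/2$ on both translated spheres.

The first component of $g$ then has opposite signs on $\varphi(\Sigma_-+z)$ and $\varphi(\Sigma_++z)$. So the corresponding map for these images takes values in a hemisphere and has degree zero. But the flow deforms the identity to $\varphi$ through homeomorphisms, which preserves the degree. This is a contradiction.

\emph{Case 2: $d\ge1$ and $(s-1)p>\kappa$.}
Here $s>1$, so $G$ is smooth. The torus $\T^d$ embeds as a two-sided hypersurface in $\R^{d+1}$. Hence $\Omega$ contains an open set with smooth coordinates
\[
(y,\theta',\theta'')\in\R^m\times\T^\kappa\times\T^{d-\kappa}.
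\]
Choose $F$ equal to $y$ near the compact set $X=\{|y|\le2\}$. We will find two closed manifolds in a level set of $G$ that cross exactly once.

Put $E=\{\mathcal Mv>\eps\}\cup\{\mathcal M(Dv)>\eps\}$. Outside $E$ we have $|v|,|Dv|\le\eps$. The pointwise inequality
\[
|v(x)-v(x')|\le C|x-x'|\big(\mathcal M(Dv)(x)+\mathcal M(Dv)(x')\big),\qquad|x-x'|\le1/2,
\]
(see \cite{BH}) shows that $v$ is $C\eps$-Lipschitz on $X\setminus E$. The same holds in the flat metric of the new coordinates. Extend each component from $X\setminus E$ and truncate it. For a fixed small $\eps$, this gives a map $\tilde v$ on $\R^m\times\T^d$ whose supremum and Lipschitz constant are at most $1/2$. Then
\[
\Lambda(y,\theta)=(y+\tilde v(y,\theta),\theta)
\]
is a homeomorphism, and it and its inverse are $2$-Lipschitz.

By Lemma~\ref{lem:content} with $\sigma=s-1$ and $q=\kappa$, the set $\Lambda(E\cap X)$ is covered by balls of bounded radii, with $\sum_ir_i^{n-\kappa}$ as small as we wish. Since $d-\kappa\le\kappa$, its projections along $\T^\kappa$ and along $\T^{d-\kappa}$ both have small measure. So there is $(y_0,\theta_0',\theta_0'')$, with $|y_0|<1$, such that the two tori
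\[
\{y_0\}\times\T^\kappa\times\{\theta_0''\},\qquad
\{y_0\}\times\{\theta_0'\}\times\T^{d-\kappa}
\]
miss $\Lambda(E\cap X)$. Their preimages $M'$ and $M''$ under $\Lambda$ lie in $\{|y|<2\}\setminus E$. On them, $G=y+\tilde v=y_0$, and $\partial_yG=I+O(\eps)$ is invertible.

By the implicit function theorem, near each point of $M'\cup M''$ the level set $\{G=y_0\}$ is a smooth graph over the variables $(\theta',\theta'')$. In these coordinates, the continuous graphs $M'$ and $M''$ are given by $\theta''=\theta_0''$ and $\theta'=\theta_0'$. They are therefore closed smooth submanifolds of the level set, of complementary dimensions, and they meet transversally in exactly one point.

On the other hand, $g$ must have rank $m$. So the full level set $\varphi^{-1}(g^{-1}(y_0))$ is diffeomorphic to $\R^d$. In $\R^d$ two closed submanifolds have intersection number zero modulo $2$, since one can be translated away from the other. This is a contradiction.

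\emph{Case 3: $d=0$ and $s\ge1$.}
The Jacobian of $g\circ\varphi$ is either nonnegative almost everywhere or nonpositive almost everywhere. This property passes to $W^{1,1}$ limits, by taking a subsequence whose derivatives converge almost everywhere. So any smooth $F$ whose Jacobian takes both signs in $\Omega$ has the required property.
\end{proof}

\end{document}
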